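# Global Minimization by Viscous Hamilton-Jacobi Descent with Forward and Backward Time Steps

Claude

*Autonomous unpublished manuscript*

## Abstract

Nonconvex functions can be minimized by descending their Moreau envelopes. The algorithm HJ-MAD does this with viscous envelopes and a time parameter that moves in both directions, but its convergence theorem covers only the inviscid method. This work determines how much of that theorem survives a viscosity $\delta>0$. Under the original assumptions, step sizes $\alpha<1$ fail only on a set of starting points of volume $O(\delta)$. Every permitted $\alpha\ge1$ can lead to a spurious minimizer from an open set of starting points, for all small $\delta$. At fixed viscosity we prove a dimension-free capture law. Suppose a narrow well has Gibbs mass $q$, and time decreases slowly but increases arbitrarily. For permitted $\alpha\le1$, iterates starting within $r_0$ kernel widths of the well stay within $R$ widths if $\Phi(r_0)<q\,\Phi(R)$, where $\Phi$ is the normal distribution function. This condition is sharp. We also show that the closure of the original step size window is exactly the range in which sufficient mass forces capture.

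## 1 Introduction

Many objectives are nonconvex and available only through their values. Heaton, Wu Fung and Osher [1] minimize such functions by gradient descent on the Moreau envelope $u(\cdot,t)$. They increase $t$ to leave local minima and decrease it, by a factor $\eta$, to resolve detail. They prove that this Moreau Adaptive Descent (MAD) converges globally when the step size lies in the window $|1-\alpha|<\sqrt\eta$. The method they run, HJ-MAD, replaces $u$ by the solution $u^\delta$ of a viscous Hamilton-Jacobi equation.

We ask whether the theorem survives this replacement. The convergence $u^\delta\to u$ suggests that it does. However, near a shock of $u$, the viscous gradient averages several proximal points, and a backward time step can then raise the envelope. Later analyses fix the time, assume this averaging error away, or impose convexity near the minimizer (see Section 5).

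**Contribution.** Our results for HJ-MAD are as follows.

- ▶ Prove global convergence, to any prescribed accuracy, outside a set of volume $O(\delta)$ when $\alpha<1$.
- ▶ Disprove it, on an open set of starting points, for every $\alpha\ge1$ in the window.
- ▶ Find the exact capture law at fixed viscosity, using a Lyapunov function that tolerates both directions of time.
- ▶ Show that the closed window is necessary and sufficient for capture by wells of large mass.

## 2 Viscous Moreau Adaptive Descent

For $f:\mathbb R^n\to\mathbb R$, set
$$u(x,t)\triangleq\min_y\ f(y)+\frac{\|y-x\|^2}{2t},\qquad G(y)\triangleq f(y)+\frac{\|y-x\|^2}{2t}-u(x,t).$$
The zero set of $G$ is $\operatorname{prox}_{tf}(x)$. Let $\pi=\pi_{x,t}$ be the probability density proportional to $e^{-G/\delta}$. Denote its mean by $\hat x(x,t)$, and put $V(x,t)\triangleq\mathbb E_\pi\|y-\hat x\|^2$. The viscous envelope $u^\delta(x,t)\triangleq-\delta\ln\mathbb E_{y\sim\mathcal N(x,\delta tI)}e^{-f(y)/\delta}$ satisfies
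$$\nabla u^\delta=\frac{x-\hat x}{t},\qquad \nabla\hat x=\frac{\operatorname{Cov}_\pi(y)}{\delta t}.\tag{1}$$
With $g^k=\nabla u^\delta(x^k,t_k)$ and $\hat x^k=\hat x(x^k,t_k)$, HJ-MAD is the iteration
$$x^{k+1}=x^k-\alpha t_kg^k=(1-\alpha)x^k+\alpha\hat x^k,\tag{2}$$
$$t_{k+1}=\begin{cases}\min(\eta_+t_k,T)&\text{if }\|g^k\|\le\theta_1\|g^{k-1}\|+\varepsilon,\\ t_k&\text{else if }\|g^k\|\le\theta_2\|g^{k-1}\|+\varepsilon,\\ \max(\eta t_k,\tau)&\text{otherwise.}\end{cases}\tag{3}$$
Here $0<\eta<1<\eta_+$, $0<\theta_1\le\theta_2<1$, $\varepsilon>0$, and $g^0$ is arbitrary. MAD uses a point of $\operatorname{prox}_{t_kf}(x^k)$ in place of $\hat x^k$.

We keep the three hypotheses of [1].

**Assumption 2.1.** The function $f$ is continuous and bounded below.

The second separates the global minimizers from other critical points. We write $0\in\partial f(x)$ if $f(y)\ge f(x)+o(\|y-x\|)$ as $y\to x$.

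**Assumption 2.2.** For some $\gamma>0$, the set $\mathcal S_\gamma=\{f\le\inf f+\gamma\}$ is compact, and each $x\in\mathcal S_\gamma$ with $0\in\partial f(x)$ is a global minimizer.

The third concerns the parameters and the starting point.

**Assumption 2.3.** We have $|1-\alpha|<\sqrt\eta$ and $0<\tau\le t_1\le T$. The point $x^1$ lies in
$$\mathcal X\triangleq\{x:\operatorname{dist}(x,\operatorname{argmin}f)^2\le2\gamma t_1\}.$$

Under these assumptions MAD satisfies $f(x^k)\to\min f$ [1, Theorem 2.1]. With viscosity, only the lower half of the window keeps a guarantee.

**Theorem 2.1 (Vanishing Viscosity).** *Fix $\eta,\eta_+,\theta_1,\theta_2,\varepsilon$, and let $|1-\alpha|<\sqrt\eta$.*

*(i) Suppose $\alpha<1$ and Assumptions 2.1–2.3 hold. For each $\zeta>0$ there is $C$, independent of $\delta$, such that for all small $\delta$,*
$$\operatorname{vol}\Big\{x^1\in\mathcal X:\ \limsup_{k\to\infty}f(x^k)>\min f+\zeta\Big\}\le C\delta.$$

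*(ii) Suppose $\alpha\ge1$. There are $f:\mathbb R^2\to\mathbb R$ and $\gamma,\tau,t_1,T$ satisfying Assumptions 2.1–2.3, and a nonempty open set $\Omega\subset\mathcal X$, such that for all small $\delta$ and all $x^1\in\Omega$,*
$$f(x^k)>\min f+\gamma\qquad\text{for all }k\ge5.$$

## 3 Connections to Shocks and Heat Flow

Let $x'=(1-\alpha)x+\alpha\hat x$. Averaging the inequality $u(x',t')\le f(y)+\|y-x'\|^2/2t'$ over $\pi_{x,t}$ gives
$$u(x',t')\le u(x,t)+\mathbb E_\pi G+\frac12\Big(\frac{(1-\alpha)^2}{t'}-\frac1t\Big)\|x-\hat x\|^2+\frac12\Big(\frac1{t'}-\frac1t\Big)V.\tag{4}$$
Without the terms $\mathbb E_\pi G$ and $V$, this is the descent inequality of [1]. The first vanishes with $\delta$. The second need not vanish at a shock, where there are several proximal points, and it has the wrong sign when $t'<t$. For $\alpha<1$, the update has a Lipschitz inverse, so few trajectories meet a shock. For $\alpha\ge1$, one update can send an open set onto a shock.

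The window also has a meaning in terms of heat flow. Let $\sigma_k\triangleq\sqrt{\delta t_k}$ be the width of the heat kernel. If $\alpha=1-\sqrt\eta$ and $t_{k+1}=\eta t_k$, then (2) reads
$$x^{k+1}=\hat x^k+\frac{\sigma_{k+1}}{\sigma_k}(x^k-\hat x^k).$$
This is the DDIM sampler [8] for the density proportional to $e^{-f/\delta}$. Thus every update in the lower half of the window is a DDIM step followed by an increase of $\sigma$ at fixed $x$. Lemma A.3 constructs one function that controls both motions.

## 4 Time Evolution at Fixed Viscosity

Now fix any $\delta>0$, and keep only Assumption 2.1. Call a schedule *admissible* if $t_k\ge\tau$ and $t_{k+1}\ge\eta t_k$ for all $k$. It may depend on the iterates in any way, so (3) is included. The gap $\gamma$ is replaced by a condition on mass.

**Assumption 4.1.** The function $e^{-f/\delta}$ is integrable. The Gibbs probability measure $\mu\propto e^{-f/\delta}$ gives mass at least $q\in(0,1)$ to the closed ball of radius $\rho$ about a global minimizer $x^\star$.

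We measure errors in kernel widths:
$$r_k\triangleq\|x^k-x^\star\|/\sigma_k.$$

**Theorem 4.1 (Capture Law).** *Let $q\in(0,1)$ and $r_0,R\ge0$.*

*(i) If $\Phi(r_0)<q\,\Phi(R)$, there is $c=c(q,r_0,R)>0$ with the following property in every dimension. Suppose Assumption 4.1 holds, and*
$$\rho\le c\sqrt{\delta\tau},\qquad \eta\ge1-c,\qquad 1-\sqrt\eta\le\alpha\le1.$$
*Then, for (2) with any admissible schedule, $r_1\le r_0$ implies $r_k\le R$ for all $k$.*

*(ii) If $\Phi(r_0)>q\,\Phi(R)$, no such $c$ exists, even for $n=1$.*

For heavier wells, no restriction on $\eta$ is needed, and the whole window is available.

**Theorem 4.2 (Exact Window).** *Let $\alpha\in(0,2)$ and $\eta\in(0,1)$, and write $\kappa=\rho/\sqrt{\delta\tau}$.*

*(i) Suppose $|1-\alpha|\le\sqrt\eta$, Assumption 4.1 holds, and $R\geq 0$ satisfies*
$$r_1+\frac{\alpha}{\sqrt\eta-\eta}\Big(\kappa+\frac{1-q}{q}(R+2)e^{(R+\kappa)^2/2}\Big)\le R.\tag{5}$$
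*Then $r_k\le R$ for all $k$ and every admissible schedule.*

*(ii) Suppose $|1-\alpha|>\sqrt\eta$. For all $q\in(0,1)$ and $r_1,\kappa,R>0$, there is an instance satisfying Assumption 4.1 with these values for which the schedule $t_{k+1}=\max(\eta t_k,\tau)$ gives $r_k>R$ for all large $k$.*

**Remark 4.1.** Theorem 4.1(i) applies for some $R$ exactly when $\Phi(r_0)<q$. For $q>1/2$, this corresponds to
$$t_1>\frac{\|x^1-x^\star\|^2}{\delta\,\Phi^{-1}(q)^2}.$$
If $1-q=e^{-\gamma/\delta}$, the denominator tends to $2\gamma$ as $\delta\to0$. This is the constant in Assumption 2.3.

**Remark 4.2.** Backward steps give a provable gain. In Theorem 4.1, take $r_0>0$, $\eta=1-c$, $\sqrt{\delta\tau}=\rho/c$, and decrease time at every step. From a distance $d_0\gg\rho$, the error reaches $O(\rho)$ in $O(\ln(d_0/\rho))$ iterations, with constants independent of $n$ and $\delta$. A fixed width $\sigma\asymp d_0$ cannot ensure this. For masses $q$ at $0$ and $1-q$ at $\sigma$, every fixed point $x=\hat x$ is at least $(1-q)\sigma/\sqrt e$.

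**Limitations.** All results concern the exact gradient (1), so they do not bound sampling cost. The constant in Theorem 2.1(i) depends on $f$ and $n$. The objective in Theorem 2.1(ii) has a reflection symmetry, so the failure is open in the starting point but is not claimed to be generic in $f$. The exact capture law remains undetermined for $\alpha>1$ and for $\eta$ far from $1$, where we have only the sufficient condition (5).

## 5 Related Works

**Vanishing Viscosity.** The approximation of proximals by $\hat x$ is developed in [2, 3]. The work closest to Theorem 2.1 is that of Zhang et al. [4]. They prove global convergence with adaptive times and large $T$, assuming that the distances from the estimates to true proximal points are square summable. They also observe that, at a tie, $\hat x$ approaches the convex hull of the proximal points. Theorem 2.1 makes no accuracy assumption and decides when such ties matter. Consensus hopping, which is (2) with $\alpha=1$ and fixed time, is analyzed at low temperature in [7]. Pulling an exceptional set back through the update is an idea from saddle avoidance [10].

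**Fixed Viscosity and Continuation.** For fixed $t$ and $\alpha=1$, Naldi et al. [5] prove convergence to a stationary point of $u^\delta$. They give conditions for convexity at large $t$ and propose decreasing $t$ in practice. Yi et al. [6] prove global guarantees under sub-Gaussian tails and strong convexity near $x^\star$, in a regime where the mass outside the well is $O(1/n)$. They also treat sampling error, which we do not. Theorem 4.1 needs no convexity or tail bound and allows any outside mass below $1/2$. Earlier continuation methods include annealed mean shift [11] and graduated optimization under hypotheses on every smoothed landscape [12].

**Diffusion Samplers and Medians.** Permenter and Yuan [9] interpret DDIM as gradient descent with step $1-\sigma_{k+1}/\sigma_k$. On the line, its continuous limit preserves quantiles, a standard fact that gives Theorem 4.1(ii). In higher dimensions the flow need not be monotone [13]. The threshold $1/2$ is familiar for medians, including those defined by optimal transport [14, 15], and $\Phi^{-1}(1/2q)$ is the maximal bias of the median in Huber's Gaussian model [16]. Theorem 4.1 concerns a discrete descent method with nonmonotone schedules, which in general does not transport one smoothed Gibbs measure to the next.

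## 6 Conclusion

The convergence theorem for MAD does not pass to HJ-MAD by taking the viscosity small. It holds for most starting points when $\alpha<1$, and can fail on an open set when $\alpha\ge1$. This is a reason to damp the update when time is allowed to decrease. For narrow wells, Gibbs mass gives guarantees at every viscosity, and the step size window of [1] marks their exact range. Extending the capture law to sampled gradients is a natural next step.

## A Proofs

### A.1 Vanishing viscosity

We start with a uniform form of the classical Laplace principle.

**Lemma A.1.** *Let Assumption 2.1 hold, and let $\mathcal K\subset\mathbb R^n\times(0,\infty)$ be compact. For each $a>0$ there is $C$ such that*
$$\int_{G>a}(1+G+\|y\|^2)\,d\pi_{x,t}\le Ce^{-a/2\delta}\qquad\text{for }(x,t)\in\mathcal K,\ \delta\le1.$$
*Moreover, $\mathbb E_\pi G\to0$ and $U^\delta\to u$ uniformly on $\mathcal K$ as $\delta\to0$, where*
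$$U^\delta(x,t)\triangleq-\delta\ln\int e^{-(f(y)+\|y-x\|^2/2t)/\delta}\,dy.$$

*Proof.* Uniformly on $\mathcal K$, we have $G\ge c\|y\|^2-C$, and $G\le a/4$ on a ball of fixed radius about a proximal point. Hence
$$c\,e^{-a/4\delta}\le\int e^{-G/\delta}dy\le C.$$
Since $a$ is arbitrary, $U^\delta\to u$. On $\{G>a\}$ we have $e^{-G/\delta}\le e^{-3a/4\delta}e^{-G/4}$. This gives the first bound, and with it $\mathbb E_\pi G\to0$. ∎

In particular, $\hat x$ and $V$ are bounded on $\mathcal K$, and $\pi$ concentrates on the proximal points. Where the proximal point is unique, $\hat x$ converges to it uniformly on compact sets.

**Proof of Theorem 2.1(i).** Assume $\min f=0$. We show descent when $V$ is small (Step 1), bound the volume of starting points that meet large $V$ (Step 2), and show that low values persist (Step 3).

Let $\mathcal K_a=\{(x,t):\tau\le t\le T,\ u(x,t)\le a\}$. If $(x,t)\in\mathcal K_a$, then $x$ is within $\sqrt{2Ta}$ of $\{f\le a\}$. Thus $\mathcal K_\gamma$ is compact, and it contains $(x^1,t_1)$. Choose $0<a<\gamma/3$ so that $6a\le\tau\varepsilon^2$ and $f(x)\le\zeta$ on $\mathcal K_{2a}$. Let $\omega=\omega(\delta)\to0$ bound both $\mathbb E_\pi G$ and $|U^\delta-u|$ on $\mathcal K_\gamma$.

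**Step 1.** On the compact set $\mathcal K_\gamma\cap\{u\ge a\}$ we have $x\notin\operatorname{prox}_{tf}(x)$. Otherwise $0\in\partial f(x)$ and $f(x)=u(x,t)\in[a,\gamma]$, contradicting Assumption 2.2. By compactness and Lemma A.1, there is $b>0$ such that on this set, for small $\delta$,
$$\|x-\hat x\|^2+V=\mathbb E_\pi\|y-x\|^2\ge2b.$$
Put $c=(1-(1-\alpha)^2/\eta)/2T>0$ and $v=\min(b,cb\tau)$. If an iterate in this set has $V\le v$, then (4) gives, for small $\delta$,
$$u(x^{k+1},t_{k+1})\le u(x^k,t_k)+\omega-cb+\frac{v}{2\tau}\le u(x^k,t_k)-\frac{cb}4.$$
Let $K=1+\lceil4\gamma/cb\rceil$. Among the first $K$ iterates, one therefore lies in $\mathcal K_a$, or one lies in $\mathcal K_\gamma$ and has $V>v$.

**Step 2.** Let $\mathcal B$ be a ball containing the projection of $\mathcal K_\gamma$. By (1) and the divergence theorem, for $t\in[\tau,T]$,
$$\operatorname{vol}\{x\in\mathcal B:V(x,t)>v\}\le\frac{\delta t}{v}\int_{\mathcal B}\operatorname{div}\hat x\,dx\le C\delta.$$
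Since $\nabla\hat x\succeq0$, the map $x\mapsto(1-\alpha)x+\alpha\hat x(x,t)$ is $(1-\alpha)$-strongly monotone. Taking a preimage thus multiplies volume by at most $(1-\alpha)^{-n}$. Rule (3) can produce at most $3^K$ time sequences of length $K$. Summing over them, the second alternative of Step 1 occurs for a set of starting points of volume $O(\delta)$.

**Step 3.** Suppose $(x^j,t_j)\in\mathcal K_a$ and $\omega\le a/2$. We show by induction that, for $k\ge j$,
$$(x^k,t_k)\in\mathcal K_{2a}\quad\text{and}\quad U^\delta(x^k,t_k)\le a+\omega.$$
Assume this at step $k$. Since $f\ge0$,
$$\|g^k\|^2\le t_k^{-2}\,\mathbb E_\pi\|y-x^k\|^2\le2(2a+\omega)/\tau\le\varepsilon^2.$$
So $t_{k+1}\ge t_k$, and (4) puts the next iterate in $\mathcal K_\gamma$. The function $U^\delta$ decreases in $t$. By (1), $\nabla U^\delta=\nabla u^\delta$ and $\nabla^2U^\delta\preceq I/t$, so the gradient step does not increase it either. Hence $U^\delta(x^{k+1},t_{k+1})\le a+\omega$ and $u(x^{k+1},t_{k+1})\le a+2\omega\le2a$. It follows that $f(x^k)\le\zeta$ for all $k\ge j$. ∎

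**Proof of Theorem 2.1(ii).** We construct $f$ (Step 1), collapse an open set onto a shock (Step 2), trigger a backward time step there (Step 3), and follow the iterates into a trap (Steps 4 and 5).

Replacing $(f,\delta,t,\varepsilon)$ by $(\lambda f,\lambda\delta,t/\lambda,\lambda\varepsilon)$ leaves the points $x^k$ unchanged. We may therefore assume $\varepsilon=2$.

**Step 1.** Choose $b\ge12$ large, then $A$ large, then $K$ large. Set
$$H=\frac{A^2+b^2}2,\quad\gamma=H+1,\quad t_1=1,\quad T=\frac{A^2+(b+2)^2}{2(H-4)},\quad\tau=\eta T.$$
As $A\to\infty$ we have $T\to1$, so we may assume $1<T<\min(2,\eta_+,1/\eta)$. Write $y=(s,w)$, and define
$$\ell(s)=\max\{|H+b-s|,\ H+K(b-s)\},$$
$$\big(\psi(w),\chi(y)\big)=\begin{cases}\big(|w|^{1/2},\ K\|y\|\big)&\alpha=1,\\[2pt] \Big(\dfrac{w^2}{2(\alpha-1)},\ \dfrac{\|y\|^2}{2(\alpha-1)\tau}\Big)&\alpha>1.\end{cases}$$
Let $a_\pm=(0,\pm A)$, $p=(-b-3,0)$ and $p'=(-b+1,0)$. Let $f$ be the minimum of
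$$f_0=\ell(s)+\psi(w),\qquad f_\pm=K\|y-a_\pm\|,\qquad f_1=H+2+\chi(y-p),$$
and, only when $\alpha=1$, of $f_2=H+3+8/\tau+\chi(y-p')$.

The function $f$ is continuous, coercive and even in $w$, with minimum $0$. If $0\in\partial f(y)$, the same holds for every piece active at $y$. Each piece has only one such point, its minimizer, where its value is $0$ or exceeds $\gamma$. Thus Assumption 2.2 holds. Also $\|(b,0)-a_+\|^2=2H<2\gamma$, so $\mathcal X$ contains a small ball $\Omega$ about $(b,0)$.

The envelope of $f$ is the minimum of the envelopes of its pieces. For $t\in[\tau,T]$ and large $K$, these are as follows at the points used below.

- For $f_0$ at $(s,0)$ with $b-t\le s\le b+3$, the value is $H-(s-b)-t/2$, with proximal point $(s+t,0)$. For $-b-4\le s\le0$, it is $H+(b-s)^2/2t$.
- For $f_\pm$, the value is $\|x-a_\pm\|^2/2t$, with proximal point $a_\pm$.
- For $f_1$, the value is $H+2+\|x-p\|^2/\big(2((\alpha-1)\tau+t)\big)$. The corresponding MAD update is
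$$x\mapsto p+\vartheta_t(x-p),\qquad\vartheta_t=1-\frac{\alpha t}{(\alpha-1)\tau+t}.$$
Here $\vartheta_\tau=0$ and $|\vartheta_t|\le\alpha-1<1$. The piece $f_2$ is analogous.

We follow the limit $\delta\to0$ from $x^1=(b,0)$. All comparisons are strict. They therefore persist, by continuity and Lemma A.1, for $x^1$ in a fixed small ball $\Omega$ and all small $\delta$. The one tie, in Step 3, is handled by the estimate of Step 2.

**Step 2.** At $(x^1,1)$, the piece $f_0$ has envelope $H-1/2$, and the others have envelope at least $H$. Thus $\|g^1\|\to1<\varepsilon$, $t_2=T$, and $x^2\to(b+\alpha,0)$.

We claim that the second coordinate of $x^2$ is $O(\delta^2)$, uniformly for $x^1=(s,w)\in\Omega$. Near the proximal point $f=f_0$. By Lemma A.1, replacing $f$ by the separable function $f_0$ changes $\hat x^1$ by $O(e^{-c/\delta})$. For $\alpha>1$, the second coordinate under $\pi$ is then Gaussian with mean $(\alpha-1)w/\alpha$, and (2) gives $0$. For $\alpha=1$, its density is proportional to $e^{-P(v)/\delta}$, where $P(v)=|v|^{1/2}+v^2/2-vw$. If $|w|\le1/4$, then $P\ge|v|^{1/2}/2$ everywhere and $P\le2|v|^{1/2}$ on $[-1,1]$. So $\mathbb E|v|\le C\delta^4/\delta^2$, proving the claim.

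**Step 3.** At $((b+\alpha,0),T)$, the pieces $f_\pm$ have envelope at most $H-4$. The others have envelope above $H-3$. At nearby points of the axis, $\pi$ thus concentrates on $a_\pm$, with equal weights by symmetry. By (1), $\nabla\hat x=O(1/\delta)$, so the offset from Step 2 changes $\hat x$ by only $O(\delta)$. Hence $\hat x^2\to0$ uniformly on $\Omega$. In the limit, $\|g^2\|=(b+\alpha)/T>4$. Therefore $t_3=\tau$ and
$$x^3\to\big(-(\alpha-1)(b+\alpha),\,0\big).$$

**Step 4.** On the axis at time $\tau$, the envelopes of $f_\pm$ exceed $H$ by at least $A^2/2\eta T-H$. This tends to infinity with $A$, so these pieces do not compete.

Suppose $\alpha>1$. At the limit of $x^3$, the envelope of $f_0$ is at least $H+\alpha^2b^2/2\tau$, while the distance to $p$ is $(2-\alpha)b+O(1)$. For large $b$ the piece $f_1$ wins, and $x^4\to p$.

Suppose $\alpha=1$, so that $x^3\to0$. The envelopes of $f_0,f_1,f_2$ there exceed $H$ by
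$$\frac{b^2}{2\tau},\qquad2+\frac{(b+3)^2}{2\tau},\qquad3+\frac{16+(b-1)^2}{2\tau}.$$
The last is smallest, so $x^4\to p'$. For large $b$, we have $(b-1)/\tau>\theta_2(b+1)/T+2$, so (3) gives $t_4=\tau$. At $p'$ the three excesses are $(2b-1)^2/2\tau$, $2+8/\tau$ and $3+8/\tau$. Now $f_1$ wins, and $x^5\to p$.

**Step 5.** At $p$, for every $t\in[\tau,T]$, the envelope of $f_1$ is $H+2$. Those of $f_0$ and $f_2$ are larger. Those of $f_\pm$ are at least
$$\frac{A^2+(b+3)^2}{2T}=H-4+\frac{2b+5}{2T}>H+2.$$
Choose a closed ball about $p$ on which $f_1$ wins for all such $t$ and $f>\gamma$. The MAD update maps it into a concentric ball smaller by the factor $\alpha-1$. For small $\delta$, it is therefore invariant under (2) for all $t\in[\tau,T]$. It contains $x^5$, which completes the proof. ∎

### A.2 Fixed viscosity

Take $x^\star=0$. Let $\varphi=\Phi'$, and write $\varphi(w)=\varphi(\|w\|)$ for vectors. Let $[y]$ denote the unit point mass at $y$. Decompose $\mu=q\mu_0+(1-q)\nu$ into probability measures, with $\mu_0$ supported in the ball of radius $\rho$. Set $\mu^\circ=q[0]+(1-q)\nu$. In the variables $z=x/\sigma$ and $Y=y/\sigma$, define
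$$h=\int\varphi(z-Y)\,d\mu^\circ,\qquad m(z,\sigma)=\frac1h\int Y\varphi(z-Y)\,d\mu^\circ.$$
Thus $m$ is $\hat x/\sigma$ with the well collapsed to a point.

Write $r=\|z\|$, $e=z/r$ and $d=\|Y\|$. Subscripts $1$ and $\perp$ denote components along and orthogonal to $e$. Our Lyapunov function is
$$L(z,\sigma)\triangleq\int F(z,Y)\,d\mu^\circ,\qquad F(z,Y)\triangleq\begin{cases}\Phi(r-d)&d\ge r,\\[2pt] \frac12+\int_d^r\varphi(se-Y)\,ds&d<r.\end{cases}$$
Since $0\le F\le\Phi(r-d)$ and $F(z,0)=\Phi(r)$,
$$q\,\Phi(r)\le L\le\Phi(r).\tag{6}$$
We also use
$$N(r)=\int_r^\infty(s^2-r^2)\varphi(s)\,ds,\qquad J(r)=\int_0^r(r^2-s^2)\varphi(s)\,ds.$$
The function $N$ is positive and decreasing, with $N(0)=1/2$. Moreover, $r^2-1=2(J-N)$ and $J\ge\frac23r^3\varphi(r)$. For $v\ge0$,
$$v\varphi(v)+(1-r^2)\Phi(-v)=\int_v^\infty(s^2-r^2)\varphi(s)\,ds\le N(r).\tag{7}$$

The next lemma records the derivatives of $F$. For $z\ne0$, put $F_z=\nabla_zF$ and $F_Y=\frac{d}{d\lambda}F(z,\lambda Y)|_{\lambda=1}$. At $d=r$, use the first formula for $F$.

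**Lemma A.2.** *If $d\ge r$, let $w=\varphi(d-r)$ and $D=0$. If $d<r$, let $w=\varphi(z-Y)$ and $D=F-\frac12$. Then, for some $\tilde D\in[0,D]$,*
$$F_z=we+\tilde DY_\perp,\qquad\|F_z\|\le1,\qquad F_Y\le-dw-D\|Y_\perp\|^2.$$
*Along a Lipschitz path with $z\ne0$ and $\sigma>0$, the function $L$ is locally Lipschitz, and almost everywhere*
$$\dot L=\int\big(\langle F_z,\dot z\rangle-(\dot\sigma/\sigma)F_Y\big)\,d\mu^\circ.$$

*Proof.* The case $d\ge r$ is immediate. Let $d<r$. Since $\nabla_z\langle e,Y\rangle=Y_\perp/r$, the formula for $F_z$ holds with $\tilde D=\int_d^r(s/r)\varphi(se-Y)\,ds$. As $D\le\frac12e^{-\|Y_\perp\|^2/2}$, we get $\|F_z\|\le1$. Next, using $\langle se-Y,Y\rangle=Y_1(s-Y_1)-\|Y_\perp\|^2$,
$$\begin{aligned}F_Y&=-d\,\varphi(de-Y)+\int_d^r\langle se-Y,Y\rangle\varphi(se-Y)\,ds\\&=-(d-Y_1)\varphi(de-Y)-Y_1w-D\|Y_\perp\|^2.\end{aligned}$$
The bound follows from $Y_1\le d$ and $\varphi(de-Y)\ge w$.

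The function $F$ is continuous across $d=r$. Its derivatives $F_z,F_Y$ are bounded uniformly in $Y$ when $r$ is bounded. For fixed $y$, at almost every time when $d=r$, both $F$ and $d-r$ have derivative zero, so the chain rule holds there too. Fubini's theorem gives the formula for $\dot L$. ∎

The following lemma is the main estimate. It shows that $L$ cannot increase when $\sigma$ grows at fixed $x$, nor under an infinitesimal DDIM step.

**Lemma A.3.** *If $z\ne0$ and $\frac12\le L\le q$, then*
$$\int\big(\langle F_z,z\rangle+F_Y\big)\,d\mu^\circ\ge(2L-1)N(r),\tag{8}$$
$$\int\big(\langle F_z,m\rangle+F_Y\big)\,d\mu^\circ\le0.\tag{9}$$

*Proof.* We prove (8) from a pointwise inequality (Step 1), deduce $\|m\|\le r$ (Step 2), and then obtain (9) (Step 3).

**Step 1.** Let $\Lambda=\langle F_z,z\rangle+F_Y$, the derivative of $F(\lambda z,\lambda Y)$ at $\lambda=1$. We claim
$$\Lambda+(r^2-1)F\ge-N(r).\tag{10}$$
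For $d\ge r$, this is (7) with $v=d-r$. For $d<r$, we have $F(\lambda z,\lambda Y)=\frac12+\lambda\int_d^r\varphi(\lambda(se-Y))\,ds$. The left side of (10) therefore equals
$$J-N-\int_d^r\big(\|se-Y\|^2-r^2\big)\varphi(se-Y)\,ds.$$
Where the integrand is positive, $r<\|se-Y\|\le r+d$. With $\xi=d/r$, the integral is thus at most
$$r^3\varphi(r)\big(2\xi(1-\xi)+\xi^2(1-\xi)\big)\le\Big(\frac12+\frac4{27}\Big)r^3\varphi(r)\le J.$$
This proves (10). At $Y=0$, its left side equals $2J-N$. Integrating gives
$$\int\Lambda\,d\mu^\circ\ge2qJ-N-2(J-N)L=(2L-1)N+2(q-L)J,\tag{11}$$
which implies (8).

**Step 2.** Note that $w\ge\varphi(z-Y)$, with equality if $d<r$. Lemma A.2 thus gives $\Lambda\le(r-d)w\le(r-d)\varphi(z-Y)$. By (8),
$$h\|m\|\le\int d\,\varphi(z-Y)\,d\mu^\circ\le hr.\tag{12}$$

**Step 3.** Since $m_1\le r$, Lemma A.2 likewise gives
$$\langle F_z,m\rangle+F_Y\le(m_1-d)\varphi(z-Y)+D\big(\|Y_\perp\|\|m_\perp\|-\|Y_\perp\|^2\big).$$
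By (12), the first term integrates to at most $-h(\|m\|-m_1)$. The second vanishes at $Y=0$ and is otherwise at most
$$\tfrac14D\|m_\perp\|^2\le\tfrac12Dr(\|m\|-m_1).$$
Finally,
$$(1-q)\int D\,d\nu\le L-q\Phi(r)\le q\Phi(-r)\le\frac{q\varphi(r)}r\le\frac hr.$$
So the left side of (9) is at most $-\frac12h(\|m\|-m_1)\le0$. ∎

For steps that are not small, we use a radial version of $L$.

**Lemma A.4.** *Let $\frac12<\lambda<q$, and define $s(\sigma)>0$ by $\int\Phi(s-\|y\|/\sigma)\,d\mu^\circ=\lambda$. Then $s(\sigma)$ is nonincreasing and $\sigma s(\sigma)$ is nondecreasing. If $\|z\|\le s=s(\sigma)$, then*
$$\|m(z,\sigma)\|\le s-(2\lambda-1)N(s).$$

*Proof.* The first claim is clear. The defining integral is $L$ at the point $s$ for the one-dimensional law of $\|y\|$. So (8) and implicit differentiation give the second claim. For the third, we show
$$(s-d)\varphi(z-Y)+(s^2-1)\Phi(s-d)\ge-N(s).$$
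For $d\ge s$, use $\varphi(z-Y)\le\varphi(d-s)$ and (7). For $d<s$ and $s\ge1$, the left side is nonnegative. For $d<s<1$, use
$$\varphi(z-Y)\ge\varphi(0)(1-s^2-d^2),\qquad\Phi(s-d)\le\tfrac12+(s-d)\varphi(0).$$
The left side is then at least $J-N-(s-d)d^2\varphi(0)$, and
$$(s-d)d^2\varphi(0)\le\tfrac4{27}s^3\varphi(0)\le\tfrac23s^3\varphi(1)\le J.$$
At $Y=0$, the left side is at least $2J-N$. Integrating as in (11) gives $h(s-\|m\|)\ge(2\lambda-1)N(s)$. Since $h\le1$, the claim follows. ∎

**Proof of Theorem 4.1(i).** Let $\zeta=(q\Phi(R)-\Phi(r_0))/4>0$, and note that $q>1/2$. Constants $C,C_0$ depend only on $R$. For small $\alpha$, we interpolate the iterates (Step 1), estimate the velocity (Step 2), and correct $L$ to absorb the error (Step 3). Lemma A.4 covers the remaining $\alpha$ (Step 4).

**Step 1.** Suppose $\alpha\le c_0$ and $\rho\le c_0\sqrt{\delta\tau}$, where $c_0\le1/2$ is chosen below. Join $(x^k,\sigma_k)$ to $(x^{k+1},\sigma_{k+1})$ in two phases.

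In the first, decrease $\sigma$ from $\sigma_k$ to $(1-\alpha)\sigma_k$ with $\dot\sigma=-\sigma$, and set $x=\hat x^k+(\sigma/\sigma_k)(x^k-\hat x^k)$. This phase lasts at most $2\alpha$, ends at $x^{k+1}$, and has $\dot z=\hat x^k/\sigma$.

In the second, hold $x$ fixed and increase $\sigma$ to $\sigma_{k+1}$ with $\dot\sigma=\sigma$, so $\dot z=-z$. This is possible because $\sigma_{k+1}\ge\sqrt\eta\,\sigma_k\ge(1-\alpha)\sigma_k$. In both phases, $\rho/\sigma\le2c_0\le1$.

**Step 2.** Suppose $\|z\|\le R$ along the path up to the current time. Replacing $\mu$ by $\mu^\circ$ changes the integrals of $\varphi(z-Y)$ and $Y\varphi(z-Y)$ by at most $\rho/\sigma$. The former integrals are at least $\varphi(R+1)/2$, and the latter have norm at most $C$. Hence
$$\|\hat x/\sigma-m\|\le C\rho/\sigma.\tag{13}$$
In particular, $\|\dot z\|\le C$ in the first phase. Differentiating the quotient that defines $m$ gives
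$$\|m\|+\|\dot m\|\le C\int d(1+d)^2\varphi(z-Y)\,d\nu\le C\int d\,e^{-2d}\,d\nu.$$
Let $B(\sigma)=\int d\,e^{-d}\,d\nu\le1$. At earlier times of the same phase, $d$ is at least half its current value. So $\|m\|+\|\dot m\|\le CB(\sigma)$ at all those times. Combining this with (13) at $\sigma_k$ and with $\sigma_k/\sigma\le1+2\alpha$ gives
$$\|\dot z-m(z,\sigma)\|\le C_0\big(\rho/\sigma+\alpha B(\sigma)\big)\tag{14}$$
in the first phase. Take $C_0$ large enough to serve in (13) as well, and fix $c_0$ with $3C_0c_0\le\zeta N(R)$.

**Step 3.** Define
$$W=L+C_0\Big(\alpha\int e^{-d}\,d\nu-\frac\rho\sigma\Big).$$
Then $|W-L|\le\zeta$, and initially $W\le\Phi(r_0)+\zeta$ by (6). Until $W$ first reaches $\Phi(r_0)+3\zeta$, we have $L\le q\Phi(R)$, and so $r\le R$. If in addition $W\ge\Phi(r_0)+2\zeta$, then $L\ge\frac12+\zeta$. In that case $z\ne0$ by (6), and Lemma A.3 applies.

In the first phase, (9) and $\|F_z\|\le1$ give $\dot L\le\|\dot z-m\|$. The correction term has derivative $-C_0(\alpha B+\rho/\sigma)$, so $\dot W\le0$ by (14). In the second phase, (8) gives
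$$\dot W\le-2\zeta N(R)+C_0(\alpha B+\rho/\sigma)\le-2\zeta N(R)+3C_0c_0\le0.$$
Thus $W$ never reaches $\Phi(r_0)+3\zeta$, and $r_k\le R$ for all $k$.

**Step 4.** Let $c=c_0\min(1,\zeta N(R)/R)$, and suppose $c_0<\alpha\le1$. Apply Lemma A.4 with $\lambda=\Phi(r_0)+\zeta$, so that $r_0\le s(\sigma)\le R$. We show $r_k\le s(\sigma_k)$ by induction. If this holds at step $k$, then Lemma A.4 and (13) give $\|\hat x^k\|/\sigma_k\le s(\sigma_k)-\zeta N(R)$. Therefore
$$\|x^{k+1}\|\le\sigma_k\big(s(\sigma_k)-c_0\zeta N(R)\big)\le(1-c)\,\sigma_ks(\sigma_k).$$
If $\sigma_{k+1}\ge\sigma_k$, the right side is at most $\sigma_{k+1}s(\sigma_{k+1})$, because $\sigma s(\sigma)$ is nondecreasing. Otherwise, the same bound follows from $\sigma_{k+1}\ge(1-c)\sigma_k$ and $s(\sigma_{k+1})\ge s(\sigma_k)$. ∎

Both remaining counterexamples use a measure on $\mathbb R$ with two atoms, the one at $0$ having mass greater than $q$. Such a measure is a weak limit of positive continuous densities with a unique maximum at $0$. These are Gibbs densities of continuous objectives, and they eventually satisfy Assumption 4.1 for any given $\rho>0$. For each $t$, their maps $\hat x$ converge locally uniformly. Hence strict inequalities after finitely many steps carry over. So does the property that a compact interval is mapped into its interior.

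**Proof of Theorem 4.1(ii).** Choose $q'\in(q,1)$ with $\Phi(r_0)>q'\Phi(R)$, and take the measure $q'[0]+(1-q')[1]$. Let $\eta=(1-\alpha)^2$, $t_{k+1}=\eta t_k$ and $b_k=1/\sigma_k$. Then $z_k=b_kx^k$ satisfies $z_{k+1}=z_k+(b_{k+1}-b_k)\hat x^k$. This is Euler's method for
$$\frac{dz}{db}=\frac{(1-q')\varphi(z-b)}{q'\varphi(z)+(1-q')\varphi(z-b)}.$$
The equation conserves $q'\Phi(z)+(1-q')\Phi(z-b)$. Start from $z=r_0$ at $b_1>0$ so small that this quantity exceeds $q'\Phi(R)$. Then $z(b_*)>R$ for some large $b_*$.

Let $1-\alpha=(b_1/b_*)^{1/K}$ and $\tau=1/(\delta b_*^2)$. As $K\to\infty$, we have $\eta\to1$ and $z_{K+1}\to z(b_*)>R$. Passing to continuous objectives with $\rho$ arbitrarily small excludes every $c>0$. ∎

**Proof of Theorem 4.2.** We prove (i) by summing over scales (Step 1), and (ii) by placing a light well on the trajectory (Step 2).

**Step 1.** Put $s=\sqrt\eta$, $M=\frac{1-q}qe^{(R+\kappa)^2/2}$ and $\Gamma(v)=e^{-\max(v-R,0)^2/2}$. The function $\Gamma$ is nonincreasing, and $\int_0^\infty\Gamma\le R+2$. Suppose $r_j\le R$ for $j\le k$. Since $\int\varphi(z-Y)\,d\mu\ge q\varphi(R+\kappa)$ at these iterates,
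$$\|\hat x^j\|\le\rho+M\int\|y\|\,\Gamma(\|y\|/\sigma_j)\,d\nu.$$
Unrolling (2) and using $\sigma_{k+1}\ge s^k\sigma_1$ gives
$$r_{k+1}\le r_1+\frac{\alpha}{\sigma_{k+1}}\sum_{j=1}^ks^{k-j}\|\hat x^j\|.$$
Fix $y$ and let $v_j=s^{k+1-j}\|y\|/\sigma_{k+1}$. Admissibility gives $v_j\le\|y\|/\sigma_j$. The intervals $(sv_j,v_j]$ are disjoint, so
$$\sum_j\frac{s^{k-j}\|y\|}{\sigma_{k+1}}\,\Gamma(\|y\|/\sigma_j)\le\frac1s\sum_jv_j\Gamma(v_j)\le\frac{R+2}{s(1-s)}.$$
The terms containing $\rho$ contribute at most $\alpha\kappa/(1-s)$. Thus (5) gives $r_{k+1}\le R$.

**Step 2.** Let $\lambda=|1-\alpha|/\sqrt\eta>1$. Take $n=1$, $x^1=r_1$ and $\sigma_k=\eta^{(\min(k,K)-1)/2}$, where $K$ is large and $\tau=t_K$. Put
$$\xi_k=(1-\alpha)^{k-1}r_1,\qquad Z=|\xi_K|/\sigma_K=r_1\lambda^{K-1},\qquad p=e^{-Z^2/2\lambda}.$$
Consider the measure $([0]+p[\xi_K])/(1+p)$. Its atom at $0$ has mass above $q$ for large $K$. Under $\pi$, the odds of $\xi_K$ against $0$ are
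$$p\exp\Big(\frac{x^2-(x-\xi_K)^2}{2\sigma^2}\Big).$$

We claim that $|x^k-\xi_k|\le(k-1)\sigma_K/K$ for $k\le K$. If this holds for some $k<K$, then $|x^k|/\sigma_k\le Z/\lambda+1$. The odds are then at most $e^{-cZ^2}$, where $c=c(\lambda)>0$. So $|\hat x^k|\le Z\sigma_Ke^{-cZ^2}\le\sigma_K/2K$, and (2) gives the claim for $k+1$.

At width $\sigma_K$, the odds are at least $e^{cZ^2}$ on the interval $|x-\xi_K|\le\sigma_K$, after decreasing $c$ if necessary. There $|\hat x-\xi_K|\le Z\sigma_Ke^{-cZ^2}$. Since $|1-\alpha|<1$, the update maps this interval into its interior for large $K$. The interior contains $x^K$, so $r_k\ge Z-1>R$ for all $k\ge K$. Passing to a continuous objective with $\rho=\kappa\sigma_K$ completes the proof. ∎
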